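# Tight Dimension Reduction for the Value and Near-Optimal Solutions of Min-Sum $k$-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-sum $k$-clustering, $n$ points are split into $k$ clusters, and the cost is the sum of all distances inside clusters. Dallal and Krauthgamer showed that a Gaussian map to dimension $O(\varepsilon^{-2}(\mathrm{ddim}\cdot\log(1/\varepsilon)+\log k+\log\log n))$ preserves the cost of every partition of a Euclidean input. They also showed that for such maps, this guarantee forces a dependence on both $n$ and the doubling dimension $\mathrm{ddim}$. We determine how far the dimension can be lowered when the goal is to optimize.

Our first result is that dimension $O(\varepsilon^{-2}\log k)$ preserves the optimal value of every Euclidean input within $1\pm\varepsilon$, with probability $9/10$. No oblivious linear map does better. The proof rests on a theorem for general metrics: deleting each point with probability $\mathrm{poly}(\varepsilon/k)$, with arbitrary correlations, barely changes the expected optimum.

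Our second result concerns solutions. In dimension $O(\varepsilon^{-2}\log k+\log\log n+\mathrm{ddim})$, every $(1+\varepsilon)$-approximate partition of the image is $(1+O(\varepsilon))$-approximate for the input. The $\mathrm{ddim}$ term disappears for partitions that are also locally optimal. For Gaussian maps and $k\ge6$, we construct examples showing that every term in these bounds is necessary.

## 1 Introduction

Let $X$ be a collection of $n$ points in a metric space, with repetitions allowed, and let $k\ge2$. For $A\subseteq X$ and a partition $\mathcal P$ of $X$ into $k$ possibly empty parts, let
$$\mathrm{cost}(A)=\sum_{x,y\in A}\mathrm{dist}(x,y),\qquad \mathrm{cost}(\mathcal P)=\sum_{A\in\mathcal P}\mathrm{cost}(A),$$
where the pairs are ordered. *Min-sum $k$-clustering* asks for a partition of least cost, and we denote this cost by $\mathrm{OPT}(X)$. Unlike in $k$-median, the amount that a point pays grows with the size of its cluster. A single distance can thus be magnified by a factor of $n$, which makes the objective sensitive to rare errors.

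**Dimension reduction.** A *Gaussian JL map* $f:\mathbb R^d\to\mathbb R^t$ is a matrix of independent $N(0,1/t)$ entries. With $t=O(\varepsilon^{-2}\log n)$ it preserves all distances in $X\subseteq\mathbb R^d$ within $1\pm\varepsilon$ [JL84].

Dallal and Krauthgamer [DK26] gave the first better bounds for min-sum clustering. Let $\mathrm{ddim}(X)$ be the least $D\ge1$ such that every ball of $X$ is covered by $2^D$ balls of half its radius. They proved that all partition costs are preserved when $t=O(\varepsilon^{-2}(\mathrm{ddim}(X)\log(1/\varepsilon)+\log k+\log\log n))$. For inputs of aspect ratio $\Delta$, they proved the same with $t=O(\varepsilon^{-2}\log(k\Delta/\varepsilon))$.

They also showed that this for-all guarantee needs $t=\Omega(\varepsilon^{-2}\mathrm{ddim}(X))$ and $t=\Omega(\varepsilon^{-2}\log\log n)$, and remarked that the obstruction persists for $O(1)$-approximate partitions. This leaves open what is needed to preserve the optimum, or to turn a good clustering of $f(X)$ into a good clustering of $X$. For unrestricted inputs we know of no earlier bound below $O(\varepsilon^{-2}\log n)$ for either task.

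### 1.1 Our Results

Our first theorem shows that for the optimal value, the number of points, the doubling dimension and the aspect ratio are all irrelevant.

**Theorem 1.1 (Optimal Value).** *For every finite $X\subseteq\mathbb R^d$, $k\ge2$ and $t\ge1$, a Gaussian JL map $f:\mathbb R^d\to\mathbb R^t$ satisfies*
$$\mathbb E\,\bigl|\mathrm{OPT}(f(X))-\mathrm{OPT}(X)\bigr|\le O\Bigl(\sqrt{(\log k)/t}\Bigr)\cdot\mathrm{OPT}(X).$$
*In particular, $t=O(\varepsilon^{-2}\log k)$ preserves the optimum within $1\pm\varepsilon$ with probability at least $9/10$.*

We next consider solutions, identifying partitions of $X$ with partitions of the multiset $f(X)$. A partition is *locally optimal* if moving one point to another part never lowers its cost. Optimal partitions have this property, and any partition acquires it after finitely many improving moves.

**Theorem 1.2 (Near-Optimal Solutions).** *There is a constant $C$ such that for every $n$-point $X\subseteq\mathbb R^d$, $k\ge2$ and $0<\varepsilon\le1/25$, each of the following holds for a Gaussian JL map with probability at least $9/10$.*

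1. *If $t\ge C(\varepsilon^{-2}\log k+\log\log n+\mathrm{ddim}(X))$, then every $(1+\varepsilon)$-approximate partition of $f(X)$ is $(1+6\varepsilon)$-approximate for $X$.*
2. *If $t\ge C(\varepsilon^{-2}\log k+\log\log n)$, then every locally optimal $(1+\varepsilon)$-approximate partition of $f(X)$ is $(1+6\varepsilon)$-approximate for $X$.*

No term in these bounds can be improved.

**Theorem 1.3 (Lower Bounds).** *There is a constant $c_0>0$ such that the following hold for every $0<\varepsilon\le1/25$ and $\beta\ge2$.*

1. *Let $k\ge2$ and $t\le c_0\varepsilon^{-2}\log k$, and let $d$ be sufficiently large. For every random linear map $f:\mathbb R^d\to\mathbb R^t$ there is a $(k+1)$-point input with $\mathrm{OPT}(f(X))\notin(1\pm\varepsilon)\mathrm{OPT}(X)$ with probability greater than $1/10$. For a Gaussian JL map there is also a $(k+1)$-point input on which, with probability greater than $1/10$, no optimal partition of $f(X)$ is $(1+6\varepsilon)$-approximate for $X$.*
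2. *Let $k\ge3$. For infinitely many $n$ there is an $n$-point input with $\mathrm{ddim}(X)=\Theta(\log n)$ and the following property. For a Gaussian JL map with $t\le c_0\,\mathrm{ddim}(X)/\log\beta$, with probability at least $3/4$, some $(1+\varepsilon)$-approximate partition of $f(X)$ costs more than $(1+\beta\varepsilon)\mathrm{OPT}(X)$ in $X$.*
3. *Let $k\ge6$. For infinitely many $n$ there is an $n$-point input with $\mathrm{ddim}(X)=O(1)$ on which the same failure occurs for $t\le c_0\log\log n/\log\beta$, with a partition that is moreover locally optimal for $f(X)$.*

Taking $\beta=6$ matches Theorem 1.2, and taking $\beta$ large makes the approximation ratio arbitrarily bad. The table summarizes the bounds for Gaussian JL maps.

| Guarantee | Target dimension | Source |
|---|---|---|
| cost of every partition | $O(\varepsilon^{-2}(\log k+\log\log n+\mathrm{ddim}\cdot\log\frac1\varepsilon))$ | [DK26] |
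| near-optimal partitions | $\Theta(\varepsilon^{-2}\log k+\log\log n+\mathrm{ddim})$, for $k\ge6$ | Theorems 1.2, 1.3 |
| near-optimal local optima | $\Theta(\varepsilon^{-2}\log k+\log\log n)$, for $k\ge6$ | Theorems 1.2, 1.3 |
| optimal value | $\Theta(\varepsilon^{-2}\log k)$ | Theorems 1.1, 1.3 |

The upper bounds follow from a structural result that uses no Euclidean geometry. Its weights appear only in the analysis, and we have not optimized the exponents.

**Theorem 1.4 (Stability under Deletions).** *For every finite metric input $X$, $k\ge2$ and $0<\varepsilon\le1$, there are nonnegative weights on $X$, of total $O(k^{14}/\varepsilon^3)$, such that every $B\subseteq X$ of weight at most $1$ satisfies*
$$\mathrm{OPT}(X\setminus B)\ge(1-\varepsilon)\,\mathrm{OPT}(X).$$
*Consequently, if a random set $B$ contains each point with probability at most $\theta$, then $\mathbb E\,\mathrm{OPT}(X\setminus B)\ge\bigl(1-O((k^{14}\theta)^{1/4})\bigr)\mathrm{OPT}(X)$.*

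### 1.2 Related Work

The closest work is [DK26]. We use its idea of charging errors to the centers of an optimal partition (Lemma 2.1), and item 2 of Theorem 1.3 adapts its example of a heavy point surrounded by orthogonal vectors. Describing a min-sum cluster by a center and a size is the standard balanced $k$-median view [BCR01, CS10]. For approximation schemes see [FKKR03, KLRSZ26].

For $k$-means and $k$-median, dimension $O(\varepsilon^{-2}\log(k/\varepsilon))$ preserves the cost of every partition [MMR19]. That proof also sets aside a sparse set of badly behaved points. Charikar and Waingarten [CW25] derive dimension reduction from sensitivity sampling [LS10], and the weights in Theorem 1.4 play a role similar to sensitivities.

Narayanan, Silwal, Indyk and Zamir [NSIZ21] showed, for facility location and spanning trees, that preserving the value differs from preserving approximate solutions. The idea of requiring local optimality comes from their treatment of facility location. For discrete $k$-median, a $\log\log n$ term can be removed by relaxing the for-all guarantee, but the doubling dimension is needed even for the value [JKSSY26, CW25]. Item 1 of Theorem 1.3 is a variant of standard lower bounds [JW13, NSIZ21].

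### 1.3 Technical Overview

Fix the $k$ centers of an optimal partition, and call a point *bad* if $f$ contracts its distance to one of them. In dimension $O(\varepsilon^{-2}\log k)$, each point is bad with probability $k^{-\Omega(1)}$. The worst that can happen to a bad point is that it becomes free to cluster. It therefore suffices to show that deleting the bad points does not lower the optimum by much. Integrating over all levels of contraction avoids a $\log(1/\varepsilon)$ factor.

A natural proof of Theorem 1.4 would take an optimal clustering of $X\setminus B$ and put each deleted point next to a surviving point at a similar distance from the same center. There are $O(k\log n)$ such distance classes, and $B$ may contain some of them entirely. Protecting every class costs a $\log\log n$ term in the dimension. Item 3 of Theorem 1.3 shows that this difficulty is real: there can be many good clusterings, each with a cluster of a different order of size, and each sensitive to a different class.

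We therefore rebuild the clustering before reinserting points. Given a region, a number of clusters and a budget, consider the fewest points of the region that must be left unclustered. After rounding the budget there are only $\mathrm{poly}(k/\varepsilon)$ such problems, and their solutions define the *critical sizes*.

Now suppose that a cluster has a size $m$ far from all critical sizes. The larger clusters in its region leave $O(km)$ points uncovered. The best family with the same budget leaves no more, and the number it leaves is critical, hence far below $m$. Switching to that family shrinks our cluster to a critical size and makes its cost negligible. Once all sizes are critical, $\mathrm{poly}(k/\varepsilon)$ conditions on $B$ suffice for reinsertion.

The $\log\log n$ lower bound uses a chain of locations with growing norms and shrinking multiplicities. The chain can be cut into five intervals in $(\log n)^{\Omega(1)}$ locally optimal ways. The cost of each way is concentrated on its own direction, and $f$ contracts one of these directions.

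### 1.4 Conclusions

Each parameter in the bound of [DK26] has its own role. The value needs $\log k$, near-optimal local optima also need $\log\log n$, and arbitrary near-optimal partitions also need $\mathrm{ddim}$. For these guarantees, only the first term is multiplied by $\varepsilon^{-2}$. We do not know whether the $\log\log n$ term is needed for exactly optimal partitions of $f(X)$.

## 2 Preliminaries

### 2.1 Reference Centers

If $\mathrm{OPT}(X)=0$, the upper bounds are immediate, because a Gaussian JL map almost surely keeps distinct locations distinct. In Sections 2–4 we therefore scale so that $\mathrm{OPT}(X)=1$.

Fix an optimal partition $\mathcal P^*=\{P_1^*,\dots,P_k^*\}$. In each nonempty part, pick a point $c_i$ that minimizes the sum of distances to the part. Let $T$ be the set of these locations. Write $c(x)$ for a nearest center to $x$ in $T$, and put
$$\delta(x)=\mathrm{dist}(x,c(x)),\qquad \delta(x,y)=\min\{\delta(x),\delta(y)\}.$$
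Note that $\delta(x)\le1$. Let $V_c=\{x:c(x)=c\}$, and let $V_U=\bigcup_{c\in U}V_c$ for $U\subseteq T$. By the triangle inequality,
$$\mathrm{dist}(c(x),c')\le2\,\mathrm{dist}(x,c')\qquad\text{for all }x\in X,\ c'\in T.\tag{1}$$

**Lemma 2.1 (Reference Charge).** *We have $\sum_{x,y\in X}\delta(x,y)\le2k$. Moreover, every nonempty $A\subseteq X$ has a center $c\in T$ with $|A|\sum_{x\in A}\mathrm{dist}(x,c)\le2\,\mathrm{cost}(A)+2k$.*

*Proof.* If $|P_j^*|\le|P_i^*|$, the pairs in $P_i^*\times P_j^*$ contribute at most $|P_i^*|\sum_{x\in P_i^*}\mathrm{dist}(x,c_i)\le\mathrm{cost}(P_i^*)$. Each part is charged at most $2k$ times, which gives the first claim.

Since $\delta(y)\le\delta(x,y)+\mathrm{dist}(x,y)$, we have
$$\sum_{x,y\in A}\mathrm{dist}(x,c(y))\le\sum_{x,y\in A}\bigl(\mathrm{dist}(x,y)+\delta(y)\bigr)\le2\,\mathrm{cost}(A)+2k.$$
Take $c=c(y)$ for the best $y\in A$. ∎

### 2.2 Gaussian JL Maps

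Let $f$ be a Gaussian JL map and let $v$ be a unit vector. The standard Chernoff bound for chi-squared variables says that $(re^{(1-r^2)/2})^t$ bounds $\Pr[\|f(v)\|\le r]$ for $r\le1$, and bounds $\Pr[\|f(v)\|\ge r]$ for $r\ge1$. Hence, for $0\le\gamma\le1\le r$,
$$\Pr\bigl[\|f(v)\|\le1-\gamma\bigr]\le e^{-\gamma^2t},\qquad \Pr\bigl[\|f(v)\|\notin[1/r,r]\bigr]\le2(\sqrt e/r)^t.\tag{2}$$

**Lemma 2.2 (Ball Expansion [IN07]; see [DK26, Lemma 2.8]).** *There is a constant $C_1$ such that if $t\ge C_1(\mathrm{ddim}(X)+s)$, then for every $y\in X$ and $r>0$ the following holds with probability at least $1-e^{-s}$. Every $x\in X$ with $\|x-y\|\le r$ satisfies $\|f(x-y)\|\le10r$.*

**Lemma 2.3 (Nearby Directions).** *For unit vectors $v,v'$ there is a standard normal variable $g$ such that $\bigl|\|f(v)\|-\|f(v')\|\bigr|\le|g|\cdot\|v-v'\|/\sqrt t$.*

*Proof.* We may assume $v'\ne\pm v$. The vectors $v-v'$ and $v+v'$ are orthogonal, so their images are independent. Also
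$$\bigl|\|f(v)\|-\|f(v')\|\bigr|=\frac{|\langle f(v-v'),f(v+v')\rangle|}{\|f(v)\|+\|f(v')\|}\le\Bigl|\Bigl\langle f(v-v'),\frac{f(v+v')}{\|f(v+v')\|}\Bigr\rangle\Bigr|.$$
The last inner product has distribution $N(0,\|v-v'\|^2/t)$. ∎

**Lemma 2.4 (Small Balls).** *Let $G$ be a centered Gaussian vector in $\mathbb R^t$ with any covariance. For $r>0$ and $0<\rho\le1$,*
$$\Pr[\|G\|\le\rho r]\ge\Pr[\|G\|\le r]^2\cdot\bigl(\rho^2(2-\rho^2)\bigr)^{t/2}.$$
*The last factor is at least $\rho^t$. If $\rho=1-\gamma$ with $\gamma\le1/3$, it is at least $e^{-4\gamma^2t}$.*

*Proof.* Write $G=Mz$ with $z\sim N(0,I_t)$, and let $S=\{z:\|Mz\|\le r\}$. Let $p$ and $p'$ be the densities of $z$ and $z/\rho$. By Cauchy–Schwarz, $(\int_Sp)^2\le\int_Sp'\cdot\int p^2/p'$, and a direct integration gives $\int p^2/p'=(\rho^2(2-\rho^2))^{-t/2}$. Finally, $\rho^2(2-\rho^2)=1-(1-\rho^2)^2\ge1-4\gamma^2\ge e^{-8\gamma^2}$. ∎

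## 3 Stability of the Optimum under Deletions

In this section we prove Theorem 1.4. Set
$$K=8k,\qquad H=12kK,\qquad \zeta=\frac{\varepsilon}{4k},\qquad \lambda=\frac{16kK}{\zeta},\qquad \eta=\frac{\zeta}{4k^2HK}.$$
A *family* is a collection of at most $k$ disjoint subsets of $X$, called clusters. Its cost is the sum of their costs.

### 3.1 Critical Sizes and Weights

**Definition 3.1 (Frame).** A *frame* of $A\subseteq X$ is a pair $(c,m)$ with $c\in T$ and $m\in\{1,2,4,\dots\}$ such that
$$|A|\le m\qquad\text{and}\qquad\sum_{x\in A}\mathrm{dist}(x,c)\le K/m.$$
A *framed family* is a family with a frame chosen for each cluster.

A frame of $A$ is also a frame of each subset of $A$. By Lemma 2.1, every nonempty $A$ of cost at most $2$ has a frame with $m<2|A|$.

**Critical sizes.** Consider all triples $(U,i,b)$, where $U$ is a ball of the metric space $T$, the integer $i$ satisfies $0\le i<k$, and $b\in[0,2]$ is a multiple of $\zeta$. There are $O(k^3/\zeta)$ triples. For each of them, consider the families of at most $i$ nonempty subsets of $V_U$ that cost at most $b$. Fix one that covers the most points, and call it $\mathcal C(U,i,b)$. Let $\ell(U,i,b)$ be the number of points of $V_U$ that it leaves uncovered.

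Let $\Sigma$ consist of:

- the number $1$, and the numbers $\mathrm{dist}(c,c')^{-1/2}$ for distinct $c,c'\in T$;
- the sizes of the clusters of all the families $\mathcal C(U,i,b)$;
- the nonzero values $\ell(U,i,b)$.

A size $m\in\{1,2,4,\dots\}$ is *critical* if $\Sigma$ meets $[m/\lambda,\lambda m]$. A frame is critical if its size is. Since $|\Sigma|=O(k^5/\varepsilon)$, there are $O(|\Sigma|\log\lambda)=O(k^6/\varepsilon^2)$ critical sizes.

**Protected ranks.** For $c\in T$, list $V_c$ as $x_1,\dots,x_N$ in nonincreasing order of $\delta$. Call $j$ the *rank* of $x_j$, and put $W_c(j)=\sum_{i\ge j}\delta(x_i)$. A frame $(c',m)$ *serves* rank $j$ of $V_c$ if
$$\text{(I)}\quad j\bigl(m\,\mathrm{dist}(c,c')+1/m\bigr)\le H\qquad\text{and}\qquad\text{(II)}\quad m\,W_c(j)\le H.$$
The ranks served by a frame form an interval $[j_1,j_2]$, possibly empty. For every $c'\in T$ and critical $m$ for which it is nonempty, declare the ranks $j_1$ and $j_2$ *protected*, and also $j_1-1$ if it is positive. Declare rank $N$ protected too. Over all $c$, there are $O(k^8/\varepsilon^2)$ protected ranks.

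**Weights.** For every protected rank $j$ of $V_c$, add $1/(\eta j)$ to the weight of each of $x_1,\dots,x_j$. If $W_c(j)>0$, also add $\delta(x_i)/(\eta W_c(j))$ to the weight of each $x_i$ with $i\ge j$. Each protected rank adds at most $2/\eta=O(k^6/\varepsilon)$, so the total weight is $O(k^{14}/\varepsilon^3)$.

From now on, fix a set $B$ of weight at most $1$. Every protected rank $j$ of $V_c$ then satisfies
$$|B\cap\{x_1,\dots,x_j\}|\le\eta j,\qquad\sum_{i\ge j,\ x_i\in B}\delta(x_i)\le\eta W_c(j).\tag{3}$$

### 3.2 Reinserting Deleted Points

**Lemma 3.2 (Reinsertion).** *Let $\mathcal L$ be a framed family whose frames are all critical, and let $U\subseteq T$. Suppose that $\mathcal L$ leaves at most $u$ points of $V_U\setminus B$ uncovered. Then points can be added to its clusters, raising the cost by at most $\zeta$, so that at most $5u$ points of $V_U$ remain uncovered.*

*Proof.* Fix $c\in U$, and let $u_c$ be the number of uncovered points of $V_c\setminus B$. Let $j$ be the largest rank of $V_c$ that no frame of $\mathcal L$ serves, with $j=0$ if there is none. We claim that $j\le4u_c$.

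Suppose instead that $j>4u_c$. Either $j$ is the last rank or a served interval starts at $j+1$, so $j$ is protected. Call a cluster *type I* if its frame violates (I) at $j$, and *type II* otherwise, in which case its frame violates (II).

Let $A$ have type I and frame $(c',m)$. By (1) and the definition of a frame,
$$|A\cap V_c|\,\bigl(m\,\mathrm{dist}(c,c')+1/m\bigr)\le2K+1,$$
so $|A\cap V_c|<3Kj/H=j/(4k)$. Hence the set $F$ of points of $V_c\setminus B$ that lie in no type II cluster has size less than $j/4+u_c<j/2$.

By (3), more than $|F|$ of the points $x_1,\dots,x_j$ lie outside $B$. Thus $V_c\setminus(B\cup F)$ is nonempty. Its total $\delta$-value is smallest when $F$ consists of the first $|F|$ points of $V_c\setminus B$, and all of those have rank below $j$. By (3), this total is at least $W_c(j)/2$.

On the other hand, all these points lie in type II clusters. Each such cluster has total $\delta$-value at most $K/m<W_c(j)/(12k)$. This contradiction proves the claim.

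Now add every uncovered point of $B\cap V_c$ of rank above $j$ to a cluster whose frame serves its rank. At most $j+u_c\le5u_c$ points of $V_c$ remain uncovered. Do this for every $c\in U$.

It remains to bound the cost. Let $A$ have frame $(c',m)$, which serves the ranks $[j_1,j_2]$ of $V_c$. By (3), $A$ receives from $V_c$ at most $\eta j_2$ points, of total $\delta$-value at most $\eta W_c(j_1)\le\eta H/m$. Condition (I) gives $j_2\le Hm$ and $j_2\,\mathrm{dist}(c,c')\le H/m$.

Put $\omega=\eta kH\le1$. Summing over $c$, the set $E$ of points added to $A$ satisfies
$$|E|\le\omega m,\qquad\sum_{x\in E}\mathrm{dist}(x,c')\le2\omega/m.$$
So the cost of $A$ grows by at most
$$2\sum_{x\in E}\sum_{y\in A\cup E}\bigl(\mathrm{dist}(x,c')+\mathrm{dist}(y,c')\bigr)\le2\bigl(4\omega+\omega(K+2)\bigr)\le4\omega K.$$
The total increase is at most $4k\omega K=\zeta$. ∎

### 3.3 Making All Sizes Critical

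The next lemma is the main step. It uses Lemma 3.2 only to show that one of the families $\mathcal C(U,i,b)$ covers many points, and then switches to that family.

**Lemma 3.3 (Replacement).** *Let $\mathcal F$ be a framed family that covers $X\setminus B$, costs at most $2-2\zeta$, and has a noncritical frame. Then some framed family that covers $X\setminus B$ has fewer clusters with noncritical frames and costs at most $\mathrm{cost}(\mathcal F)+3\zeta$.*

*Proof.* Among the clusters with a noncritical frame, choose a cluster $A$ whose frame $(c,m)$ has the largest $m$. Then
$$\text{every element of }\Sigma\text{ is less than }m/\lambda\text{ or greater than }\lambda m.\tag{4}$$
In particular $1<m/\lambda$, and every distance between centers is less than $(\lambda m)^{-2}$ or greater than $\lambda^2/m^2$.

*The region.* Let $U$ be the set of centers within distance $m^{-2}$ of $c$. They are all within $(\lambda m)^{-2}$ of $c$. So $D=\mathrm{dist}(U,T\setminus U)$ exceeds $(\lambda m)^{-2}$, and therefore exceeds $\lambda^2/m^2$. Put $\sigma=D^{-1/2}$, with $\sigma=0$ if $U=T$. Then $\sigma\in\Sigma\cup\{0\}$ and $\sigma<m/\lambda$.

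Consider a cluster with frame $(c',m')$, where $m'\ge m$. Say that a point $x$ of this cluster *crosses* if exactly one of $c(x)$ and $c'$ is in $U$. By (1), a crossing point is at distance at least $D/2$ from $c'$. Hence the number of crossing points in the cluster is at most
$$\frac{2K}{mD}=\frac{2K\sigma^2}{m}\le\frac{\sigma}{k}.\tag{5}$$

*A better family for the region.* Let $\mathcal L$ consist of the clusters whose frame $(c',m')$ has $c'\in U$ and $m'>m$. These frames are critical, by the choice of $A$. Every other cluster contains at most $m$ points of $V_U$, either because $m'\le m$ or by (5). So $\mathcal L$ leaves at most $km$ points of $V_U\setminus B$ uncovered.

Apply Lemma 3.2 to $\mathcal L$ and intersect the resulting clusters with $V_U$. This gives at most $i=|\mathcal L|$ subsets of $V_U$, of cost at most $\mathrm{cost}(\mathcal L)+\zeta$, that miss at most $5km$ points of $V_U$. Round this cost bound up to a multiple $b$ of $\zeta$, and note that $b\le2$. Let $\mathcal C=\mathcal C(U,i,b)$ and $\ell=\ell(U,i,b)$. Then $\ell\le5km<\lambda m$. Since $\ell\in\Sigma\cup\{0\}$, property (4) improves this to
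$$\ell<m/\lambda.$$

*The new family.* Replace $\mathcal L$ by $\mathcal C$, replace $A$ by
$$A'=\Bigl(A\cup\bigcup\mathcal L\Bigr)\setminus\bigcup\mathcal C,$$
and remove the points of $\bigcup\mathcal C$ from the remaining clusters. The result is a family that covers everything $\mathcal F$ covered. The remaining clusters keep their frames, and their costs do not increase. The clusters of $\mathcal C$ cost at most $\mathrm{cost}(\mathcal L)+2\zeta\le2$ in total and have sizes in $\Sigma$, so they have critical frames.

It remains to treat $A'$. It has at most $\ell$ points in $V_U$ and, by (5), at most $\sigma$ points outside $V_U$. The number $\sigma'=\max\{1,\ell,\sigma\}$ belongs to $\Sigma$ and is less than $m/\lambda$. Let $m^*$ be the power of two in $[2\sigma',4\sigma')$. It is critical, and $|A'|\le m^*<4m/\lambda$. Routing each point of $A'$ through the center of its old frame gives
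$$m^*\sum_{x\in A'}\mathrm{dist}(x,c)\le m^*\Bigl(\frac{kK}{m}+\frac{m^*}{(\lambda m)^2}\Bigr)\le\frac{4m}{\lambda}\cdot\frac{2kK}{m}=\frac\zeta2.$$
Thus $(c,m^*)$ is a critical frame of $A'$. By the triangle inequality, $\mathrm{cost}(A')\le\zeta$. ∎

### 3.4 Proof of the Stability Theorem

*Proof of Theorem 1.4.* An optimal partition of $X\setminus B$ costs at most $1$, so its nonempty parts can be framed. At most $k$ applications of Lemma 3.3 make all frames critical. Before each application the cost is at most $1+3(k-1)\zeta\le2-2\zeta$, as required.

Lemma 3.2 with $U=T$ and $u=0$ then yields a partition of all of $X$. Therefore
$$1\le\mathrm{OPT}(X\setminus B)+(3k+1)\zeta\le\mathrm{OPT}(X\setminus B)+\varepsilon.$$

If $B$ is random, Markov's inequality shows that its weight exceeds $1$ with probability $O(k^{14}\theta/\varepsilon^3)$. The expected loss is then at most $\varepsilon+O(k^{14}\theta/\varepsilon^3)$. Take $\varepsilon=(k^{14}\theta)^{1/4}$; the claim is trivial if this exceeds $1$. ∎

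## 4 Dimension Reduction for Values and Solutions

Fix a cutoff $\tau\ge0$, which will be $0$ except in item 1 of Theorem 1.2. Let $a(x)$ be the minimum of $1$ and the ratios $\|f(x-c)\|/\|x-c\|$ over all $c\in T$ with $\|x-c\|>\tau$. For $0\le\gamma\le1$, define
$$B_\gamma=\{x\in X:a(x)<1-\gamma\}.$$
We write $\mathcal P\setminus B$ for the partition that $\mathcal P$ induces on $X\setminus B$, and $s_+=\max\{s,0\}$.

### 4.1 Upper Bound for the Optimal Value

**Lemma 4.1 (From Contraction to Deletion).** *Let $t\ge128\ln k$. There is a random variable $\mathcal E\ge0$ with $\mathbb E\,\mathcal E\le O(\sqrt{(\log k)/t})+2n^2\tau$ such that every $k$-partition $\mathcal P$ satisfies*
$$\mathrm{cost}(f(\mathcal P))\ge1-\mathcal E+\tfrac14\bigl(\mathrm{cost}(\mathcal P\setminus B_{1/2})-1\bigr)_+.$$

*Proof.* Let $\gamma_0=\sqrt{8(\ln k)/t}\le1/4$. We first define errors $e(x,y)\ge0$ such that
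$$\|f(x-y)\|+e(x,y)\ge\bigl(\min\{a(x),a(y)\}-\gamma_0\bigr)_+\,\|x-y\|.\tag{6}$$
Assume $\delta(y)\le\delta(x)$. If $x$ and $y$ coincide, take $e(x,y)=0$. If $\|x-c(y)\|\le\tau$, then $\delta(y)\le\tau$ and $\|x-y\|\le2\tau$, so take $e(x,y)=2\tau$.

Otherwise, let $v$ and $v'$ be the unit vectors along $x-y$ and $x-c(y)$. Then $\|f(v')\|\ge a(x)$ and $\|v-v'\|\le\min\{2,\ 2\delta(y)/\|x-y\|\}$. By Lemma 2.3,
$$\|f(v)\|\ge a(x)-\gamma_0-\|v-v'\|\,\bigl(|g|/\sqrt t-\gamma_0/2\bigr)_+.$$
So (6) holds with $e(x,y)=2\delta(y)\,t^{-1/2}(|g|-\sqrt{2\ln k})_+$. Since $\mathbb E(|g|-s)_+\le e^{-s^2/2}$, this error has mean at most $2\delta(x,y)/(k\sqrt t)$. By Lemma 2.1, the sum $E=\sum_{x,y\in X}e(x,y)$ has mean at most $4/\sqrt t+2n^2\tau$.

The coefficient on the right of (6) is the measure of the set of $\gamma\in[0,1-\gamma_0]$ for which $x,y\notin B_\gamma$. Summing (6) over the pairs inside the parts of $\mathcal P$ therefore gives
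$$\mathrm{cost}(f(\mathcal P))+E\ge\int_0^{1-\gamma_0}\mathrm{cost}(\mathcal P\setminus B_\gamma)\,d\gamma.$$
Let $L_\gamma=1-\mathrm{OPT}(X\setminus B_\gamma)\in[0,1]$. The integrand is always at least $1-L_\gamma$. For $\gamma\in[1/2,3/4]$ it is also at least $\mathrm{cost}(\mathcal P\setminus B_{1/2})$, and hence at least $1-L_\gamma+(\mathrm{cost}(\mathcal P\setminus B_{1/2})-1)_+$. This proves the inequality with
$$\mathcal E=E+\gamma_0+\int_0^1L_\gamma\,d\gamma.$$

By (2), each point is in $B_\gamma$ with probability at most $ke^{-\gamma^2t}$. Theorem 1.4 gives $\mathbb E\,L_\gamma\le\min\{1,\,O(k^4e^{-\gamma^2t/4})\}$, and the integral of this bound over $\gamma$ is $O(\sqrt{(\log k)/t})$. ∎

*Proof of Theorem 1.1.* For a unit vector $v$ we have $\mathbb E\,|\|f(v)\|-1|\le\mathbb E\,|\|f(v)\|^2-1|\le\sqrt{2/t}$. Evaluating the fixed partition $\mathcal P^*$ on $f(X)$ gives $\mathbb E(\mathrm{OPT}(f(X))-1)_+\le\sqrt{2/t}$.

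In the other direction, $(1-\mathrm{OPT}(f(X)))_+\le1$, which suffices if $t<128\ln k$. For larger $t$, Lemma 4.1 with $\tau=0$ bounds this quantity by $\mathcal E$. ∎

### 4.2 Upper Bounds for Solutions

*Proof of Theorem 1.2.* Let $\tau\le10^{-4}\varepsilon/n^2$. If $C$ is large, then by Markov's inequality, with probability at least $0.95$, both $\mathcal E\le\varepsilon/10$ and $\mathrm{OPT}(f(X))\le1+\varepsilon/10$. On this event, every $(1+\varepsilon)$-approximate partition $\mathcal P$ of $f(X)$ has $\mathrm{cost}(f(\mathcal P))\le1+1.15\varepsilon$. Lemma 4.1 then gives
$$\mathrm{cost}(\mathcal P\setminus B_{1/2})\le1+5\varepsilon.\tag{7}$$

**Item 1.** Take $\tau=10^{-4}\varepsilon/n^2$. We show that $B_{1/2}=\emptyset$ with probability at least $0.95$.

Consider the annuli $\{x\in X:r<\|x-c\|\le2r\}$ for $c\in T$ and $r=\tau,2\tau,4\tau,\dots$. Every point is within distance $1$ of $T$, so each center has $O(k)$ nonempty annuli with $r>4$. In total there are $O(k^2+k\log(n/\varepsilon))$ nonempty annuli. Each has an $(r/100)$-net of size $2^{O(\mathrm{ddim}(X))}$.

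By (2), Lemma 2.2 and a union bound, with probability at least $0.95$ every net point $y$ has two properties. First, $\|f(y-c)\|\ge\frac34\|y-c\|$. Second, $\|f(x-y)\|\le r/10$ for all $x\in X$ within distance $r/100$ of $y$. Every $x$ in the annulus then satisfies
$$\|f(x-c)\|\ge\tfrac34\bigl(\|x-c\|-r/100\bigr)-r/10\ge\tfrac12\|x-c\|.$$

**Item 2.** Take $\tau=0$. Let $\kappa(x)\ge1$ be the least number such that $f$ expands or contracts each distance from $x$ to a center by a factor of at most $\kappa(x)$. Put
$$B=\{x:\kappa(x)>2\}\supseteq B_{1/2},\qquad\psi(x)=\kappa(x)^2\cdot\mathbf 1[x\in B].$$
By (7), it suffices to show that the pairs with an endpoint in $B$ contribute at most $\varepsilon$ to $\mathrm{cost}(\mathcal P)$.

Split $X$ into $O(k\log n)$ *rings* according to the values of $c(x)$ and $\lfloor\log_2(\delta(x)+n^{-2})\rfloor$. Let $R(x)$ be the ring of $x$, and define
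$$\Phi=\sum_{x,y\in X}\bigl(\psi(x)+\psi(y)\bigr)\delta(x,y)+\sum_{x\in X}\frac{\psi(x)}{|R(x)|}.$$
Integrating the second bound in (2) gives $\mathbb E\,\psi(x)=O(k(\sqrt e/2)^t)=O(ke^{-t/6})$. By Lemma 2.1, $\mathbb E\,\Phi=O(k^2e^{-t/6}\log n)$. So for any constant $C_2\ge1$, a large enough $C$ ensures $\Phi\le\varepsilon/(C_2k)$ with probability at least $0.95$. In particular, at most a quarter of each ring lies in $B$.

Let $A(x)$ be the part of $\mathcal P$ that contains $x$, and let $h(x)=\sum_{y\in A(x)}\|f(x-y)\|$. Then $\sum_xh(x)\le2$. For all $x,y\in X$,
$$\delta(x)\le\|x-c(y)\|\le\kappa(x)\bigl(\|f(x-y)\|+\kappa(y)\delta(y)\bigr).\tag{8}$$
For $x\notin B$ we obtain $\delta(x)\le2\|f(x-y)\|+2(2+\psi(y))\,\delta(x,y)$. Indeed, this follows from (8) if $\delta(y)\le\delta(x)$, and it is trivial otherwise. Summing over $x\notin B$ and $y\in A(x)$ gives
$$\sum_{x\notin B}|A(x)|\bigl(\delta(x)+n^{-2}\bigr)=O(k).\tag{9}$$

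Now take any $x\in X$ and $x'\in R(x)\setminus B$. Passing through their common center gives $\|f(x-x')\|\le4\kappa(x)(\delta(x')+n^{-2})$. By local optimality,
$$h(x)\le\sum_{y\in A(x')}\|f(x-y)\|\le h(x')+4\kappa(x)\,|A(x')|\bigl(\delta(x')+n^{-2}\bigr).$$
Averaging over $x'$ and using (9) yields $h(x)=O(k\,\kappa(x)/|R(x)|)$.

Finally, let $x,y$ lie in one part, with $\delta(y)\le\delta(x)$ and at least one of them in $B$. Let $z\in B$ be the one with the larger value of $\kappa$. By (8),
$$\|x-y\|\le\|x-c(y)\|+\delta(y)\le\kappa(z)\|f(x-y)\|+2\psi(z)\,\delta(x,y).$$
All such pairs together contribute at most $2\sum_{z\in B}\kappa(z)h(z)+2\Phi=O(k\Phi)$. This is at most $\varepsilon$ when $C_2$ is large. ∎

## 5 Lower Bounds

We prove the three items of Theorem 1.3 in order.

### 5.1 The Dependence on $k$

On $k+1$ points, the optimum is twice the distance of a closest pair. Let $t\le(\ln k)/(784\varepsilon^2)$, and let $G$ be a centered Gaussian vector in $\mathbb R^t$ with $\Pr[\|G\|\le r]\ge1/2$. By Lemma 2.4, $\Pr[\|G\|\le(1-7\varepsilon)r]\ge k^{-1/4}/4$. So for every $k\ge2$, independent copies $G_1,\dots,G_{k-1}$ satisfy
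$$\Pr\bigl[\min_i\|G_i\|\le(1-7\varepsilon)r\bigr]\ge0.21.\tag{10}$$

For the value, draw independent $z_1,\dots,z_k\sim N(0,I_d/d)$ and let
$$X_1=\{0,z_1,2z_1,\dots,kz_1\},\qquad X_2=\{0,z_1,\dots,z_k\}.$$
Both optima tend to $2$ in probability as $d\to\infty$. Fix any linear map $F:\mathbb R^d\to\mathbb R^t$. If $\Pr[\|Fz_1\|\le1+2\varepsilon]<1/2$, then $\mathrm{OPT}(F(X_1))>2(1+2\varepsilon)$ with probability at least $1/2$. Otherwise, (10) gives $\mathrm{OPT}(F(X_2))\le2(1-2\varepsilon)$ with probability at least $0.21$.

Choose between $X_1$ and $X_2$ by a fair coin. For large $d$, every $F$ fails on this random input with probability greater than $1/10$. By averaging, every random linear map fails with such probability on some fixed input.

For solutions, let $X=\{0,e_1,(1+7\varepsilon)e_2,\dots,(1+7\varepsilon)e_k\}$. Its only $(1+6\varepsilon)$-approximate partition consists of $\{0,e_1\}$ and singletons. Let $r$ be the median of $\|f(e_1)\|$. By (10) and independence, with probability at least $0.105$ we have $\|f(e_1)\|\ge r>(1+7\varepsilon)\|f(e_i)\|$ for some $i\ge2$. That partition is then not optimal for $f(X)$. This proves item 1.

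### 5.2 The Dependence on the Doubling Dimension

We begin with two steps that items 2 and 3 share. Fix $k,\varepsilon,\beta$ and put $\alpha=\beta\varepsilon$. All asymptotics refer to a parameter $q\to\infty$. A *site* is a location together with all its copies.

**A short direction.** Let $u,e_1,\dots,e_q$ be orthonormal, and assume
$$t\le\frac{\ln q}{2\ln(160\beta)}.\tag{11}$$
By (2), with probability at least $0.83-o(1)$ we have $\|f(u)\|\in[1/20,20]$ and $\|f(e_i)\|\in[q^{-2},q^2]$ for all $i$. Markov's inequality gives $\Pr[\|f(e_i)\|\le2]\ge3/4$. By Lemma 2.4, the independent events $\|f(e_i)\|\le1/(80\beta)$ thus each have probability at least $q^{-1/2}/2$.

Rescaling affects neither approximation ratios nor local optimality, so we work with $\tilde f=f/\|f(u)\|$. This map is an isometry on the line $\mathbb Ru$. Let $\xi_i=\|\tilde f(e_i)\|$. With probability at least $3/4$,
$$\xi_i\in[q^{-3},q^3]\text{ for all }i,\qquad\text{and}\qquad\xi_j\le\frac1{4\beta}\text{ for some }2\le j\le q-2.\tag{12}$$
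We condition on this event and fix such an index $j$.

**Padding.** For some $k_0<k$ we will construct a multiset $X_0$, independent of $f$, with the following properties.

- **(a)** Both $X_0$ and $\tilde f(X_0)$ lie in the unit ball, and $X_0$ has a $k_0$-partition of cost $o(1)$.
- **(b)** There are $k_0$ sites of $X_0$ on $\mathbb Ru$, any two of which cost at least $1$ when clustered together.
- **(c)** Some partition $\mathcal P_0$ into $k_0$ nonempty parts costs at least $2\alpha$ in $X_0$, and at most $2\alpha\xi_j+o(1)$ in $\tilde f(X_0)$.

Let $L=3|X_0|$. Obtain $X$ by adding the points $Lu,2Lu,\dots,(k-k_0)Lu$ and $(L+\frac12)u$. Extend a $k_0$-partition of $X_0$ by the part $\{Lu,(L+\frac12)u\}$ and singletons. This adds exactly $1$ to its cost, both before and after the map. By (a), $\mathrm{OPT}(X)\le1+o(1)$.

The cost is linear in the way the copies of one location are distributed among the parts, so some optimal partition splits no site. Among the $k_0$ sites of (b) and the $k-k_0+1$ added points, two share a part. Hence $\mathrm{OPT}(\tilde f(X))\ge1$.

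By (c) and (12), the extension of $\mathcal P_0$ costs at most $1+\varepsilon/2+o(1)$ in $\tilde f(X)$, so it is $(1+\varepsilon)$-approximate there. In $X$ it costs at least $1+2\alpha>(1+\beta\varepsilon)\mathrm{OPT}(X)$. If $\mathcal P_0$ is locally optimal for $\tilde f(X_0)$, then so is its extension for $\tilde f(X)$. Indeed, no part is empty, and by the choice of $L$ no move into or out of an added part helps.

**The construction.** Let $k_0=2$ and $M=q^6$. Let $X_0$ consist of $M$ copies of the origin and the single points $u/M$ and $\alpha e_i/M$ for $i\le q$.

Separating the origin from the rest costs $O(q^5/M)=o(1)$, both before and after the map, which gives (a). The origin and $u/M$ give (b). Moving $\alpha e_j/M$ into the part of the origin gives (c). Both $\mathrm{ddim}(X)$ and $\log n$ are $\Theta(\log q)$, so (11) holds for a small enough $c_0$. This proves item 2.

### 5.3 The Dependence on $n$

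**The chain.** Let $k_0=5$ and $\Lambda=q^4$. The sites of $X_0$ are, in order,
$$I_0,I_1,\dots,I_q,\quad J_1,\dots,J_q,\quad Y_1,\dots,Y_q,\quad Z_1,\dots,Z_{q+1}.$$
Write $\mu(\cdot)$ for multiplicity. Each $Z_i$ has multiplicity $1$, and each earlier site has $\Lambda^3$ times the multiplicity of the next one.

The site $I_0$ is the origin. For $i<q$, the site $Y_i$ lies in direction $e_i$. All other sites lie in direction $u$. We specify the norm of a site through its *mass* $w$, which is its norm times its multiplicity. For $1\le i<q$, set
$$w(I_i)=\frac{\Lambda^{-1}}{\mu(I_0)},\qquad w(J_i)=\frac{\Lambda}{\mu(I_i)},\qquad w(Y_i)=\frac{\alpha}{\mu(J_i)},\qquad w(Z_i)=\frac{\Lambda}{\mu(Y_i)}.$$
For the remaining sites, set
$$w(I_q)=\frac{\Lambda}{\mu(I_0)},\quad w(J_q)=\frac{\Lambda}{\mu(I_q)},\quad w(Y_q)=\frac{\Lambda}{\mu(J_q)},\quad w(Z_q)=\frac{\Lambda}{\mu(Y_q)},\quad w(Z_{q+1})=\frac1\Lambda.$$

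The map $\tilde f$ multiplies the norm of $Y_i$, for $i<q$, by $\xi_i\in[\Lambda^{-3/4},\Lambda^{3/4}]$, and it preserves all other norms. Both before and after the map, for large $q$:

- each norm is at least $\Lambda$ times the previous one, and the largest is $1/\Lambda$;
- from $I_q$ on, each mass is at least $\Lambda$ times the previous one.

The first property implies that the distance between two sites is at least half the larger norm. So a ball of radius $r$ contains only $O(1)$ sites of norm above $r/2$, and $X_0$ has doubling dimension $O(1)$. Adding collinear points keeps this true for $X$. Also $\log\log n=\Theta(\log q)$, so (11) holds for a small enough $c_0$.

**Properties (a) and (b).** A cluster of size $S$ and total mass $W$ costs at most $2SW$. Cut the chain just before $I_q$, $J_q$, $Y_q$ and $Z_q$. For the five resulting intervals, the products $SW$ are $O(q/\Lambda)$, $O(\Lambda^{-2})$, $O(\alpha\Lambda^{-3})$, $O(\Lambda^{-2})$ and $O(1/\Lambda)$. This gives (a).

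For any two of the sites $I_0,I_q,J_q,Y_q,Z_q$, the multiplicity of the earlier times the mass of the later is at least $\Lambda$. This gives (b).

**The bad partition.** Let $\mathcal P_0=\{A_1,\dots,A_5\}$ consist of the intervals in the table below. Let $S_p$ be the size of $A_p$, let $W_p$ be its total mass after the map, and put $r_p=W_{p+1}/S_p$. The entries are correct up to factors $1+o(1)$, and norms are measured after the map.

| $p$ | $A_p$ | $S_p$ | $W_p$ | (last norm in $A_p$)$/r_p$ | (first norm in $A_{p+1}$)$/r_p$ |
|---|---|---|---|---|---|
| 1 | $I_0,\dots,I_{j-1}$ | $\mu(I_0)$ | $\le q\Lambda^{-1}/\mu(I_0)$ | $\Lambda^{-2}$ | $\Lambda$ |
| 2 | $I_j,\dots,J_{j-1}$ | $\mu(I_j)$ | $\Lambda^{-2}/\mu(I_j)$ | $\Lambda^{-5}/(\alpha\xi_j)$ | $\Lambda/(\alpha\xi_j)$ |
| 3 | $J_j,\dots,Y_j$ | $\mu(J_j)$ | $\alpha\xi_j/\mu(J_j)$ | $\alpha\xi_j/\Lambda$ | $\alpha\xi_{j+1}\Lambda^5$ |
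| 4 | $Y_{j+1},\dots,Z_j$ | $\mu(Y_{j+1})$ | $\Lambda^{-2}/\mu(Y_{j+1})$ | $\Lambda^{-1}$ | $\Lambda^2$ |
| 5 | $Z_{j+1},\dots,Z_{q+1}$ | $\le q$ | $\Lambda^{-1}$ | | |

After the map, $\mathcal P_0$ costs at most $2\sum_pS_pW_p=2\alpha\xi_j+o(1)$. Before the map, the sites $J_j$ and $Y_j$ lie in orthogonal directions, so they alone contribute at least $2\mu(J_j)w(Y_j)=2\alpha$. This gives (c).

**Local optimality.** We have $S_{p+1}=o(S_p)$ and $W_p=o(W_{p+1})$. By the table and (12), all norms in $A_p$ are $o(r_p)$, and all norms in $A_{p+1}$ are $\omega(r_p)$.

Take $x\in A_p$ and let $r=\|\tilde f(x)\|$. The sum of distances from $x$ to its own part is at most $S_pr+W_p$.

- The sum of distances from $x$ to a later part is at least $W_{p+1}/2$. This is larger, because $W_p=o(W_{p+1})$ and $S_pr=o(S_pr_p)=o(W_{p+1})$.
- The sum of distances from $x$ to an earlier part is at least $S_{p-1}r/2$. This is larger too, because $S_p=o(S_{p-1})$ and $W_p=S_{p-1}r_{p-1}=o(S_{p-1}r)$.

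So no point gains by moving, and $\mathcal P_0$ is locally optimal for $\tilde f(X_0)$. This proves item 3 and completes the proof of Theorem 1.3. ∎

## 6 AI Disclosure

The results and text of this paper were produced by an AI system.
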